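# Inferning with High Girth Graphical Models: A Short Local Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned graphical model is useful only if queries can be answered with it. Heinemann and Globerson (2014) gave a guarantee of this kind for Ising models with high girth and weak interactions: loopy belief propagation, run on the output of their Extended Chow Liu algorithm, approximates the true posterior marginals. Their argument passes through the likelihood of the whole model and its Bethe approximation.

Here we give a short, self-contained proof that uses neither. Its core is one stability inequality for belief propagation, applied backwards to analyze learning and forwards to analyze inference. The conclusion is also stronger. It holds for every assignment of the evidence, and the sample size is logarithmic rather than linear in the number of variables.

## 1. Introduction

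Graphical models are usually learned in order to predict some variables from others. Since exact inference is intractable in general, one would like guarantees for learning and approximate inference together. This combined problem is known as "inferning".

For trees, the algorithm of Chow and Liu (1968) returns a model in which inference is exact. Heinemann and Globerson (2014), henceforth HG, extended it to graphs of high girth. Their main result (HG, Theorem 6) says that loopy belief propagation (BP) in the learned model answers conditional queries accurately. Its proof first recovers the graph, then shows that the learned parameters maximize the Bethe likelihood, and then compares this with the true likelihood. The resulting bound on the divergence between joint distributions is finally specialized to a query.

Bresler and Karzand (2020) observed that a route through the joint divergence costs a number of samples at least linear in the dimension. They, and later Boix-Adserà et al. (2021), obtained prediction guarantees from logarithmically many samples, for trees without external fields. We know of no other proof of the high girth result.

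Our contribution is a local proof. The learned model has a BP fixed point that reproduces the empirical marginals. The true model has one that nearly does so. We show that when two models have close couplings, their fields are close if and only if their BP beliefs are close. Thus the learned parameters are close to the true ones. They stay close when evidence is added, and so the answers to queries are close as well.

The ingredients have precedents. The fixed point property is the pseudo-moment matching of Wainwright et al. (2003), and Wainwright (2006) used Lipschitz stability to study learning and prediction with a common convex approximation. The forward half of our inequality is a standard contraction estimate (Ihler et al., 2005). For correlation decay we use the telescoping argument of Weitz (2006), which was applied to BP accuracy by Ihler (2007) and to influences by Chen et al. (2020). The greedy step in the structure proof follows HG. Everything we need is proved below, apart from the Chernoff bound.

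## 2. Problem Formulation

An Ising model $\theta=(h,J)$ on $x\in\{-1,1\}^p$ is the distribution
$$p(x;\theta)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),$$
where $J$ is symmetric and vanishes off the edges of a graph. We write $\|h\|=\max_i|h_i|$ and $\|J\|=\max_i\sum_j|J_{ij}|$. Conditioning on evidence $x_o$ deletes the vertices in $o$ and adds $\sum_{k\in o}J_{ik}x_k$ to each remaining $h_i$. This neither increases $\|J\|$ nor decreases the girth.

**Fields and couplings.** A positive distribution on one variable has the form $\pi_a(x)\propto e^{ax}$, and we call $a$ its *field*. A positive distribution on two variables has the form
$$\nu(x_i,x_j)\propto e^{Kx_ix_j+ax_i+bx_j},$$
and we call $K=\frac14\sum x_ix_j\ln\nu(x_i,x_j)$ its *coupling*. Given $x_j$, the field of $x_i$ is $a+Kx_j$. The marginal field of $x_i$ is
$$a+f_K(b),\qquad\text{where}\quad f_K(b)=\frac12\ln\frac{\cosh(b+K)}{\cosh(b-K)}.\tag{2.1}$$
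Since $|\tanh|\le1$ and $\tanh$ is 1-Lipschitz, differentiation gives
$$|f_K(b)-f_{K'}(b')|\le|K-K'|+|K|\,|b-b'|,\qquad |f_K(b)|\le |K|.\tag{2.2}$$

Taylor's formula for $\ln\cosh$ gives, for some $c$ between $a$ and $a'$,
$$D_{KL}[\pi_a\,|\,\pi_{a'}]=\tfrac12(a-a')^2\operatorname{Var}(\pi_c)\le\tfrac12(a-a')^2.\tag{2.3}$$
The mutual information of $\nu$ is $I=\min_{a'}\mathbf E\,D_{KL}[\pi_{a+Kx_j}|\pi_{a'}]$, with the minimum attained at the marginal field. Taking $a'=a$ gives $2I\le K^2$. If all conditional probabilities of $\nu$ are at least $\eta/2$, then at the minimizer $\operatorname{Var}(\pi_c)\ge\eta$, so $2I\ge\eta K^2\operatorname{Var}(x_j)\ge\eta^2K^2$. In that case,
$$\eta|K|\le\sqrt{2I}\le|K|.\tag{2.4}$$

**Belief propagation.** In these coordinates, BP iterates
$$y_{j\to i}=h_j+\sum_{k\ne i}u_{k\to j},\qquad u_{j\to i}=f_{J_{ij}}(y_{j\to i}),\tag{2.5}$$
and its belief at $i$ has field $Y_i=h_i+\sum_ju_{j\to i}$. Messages $u_{j\to i}$ along non-edges are zero. By Eq. 2.2, the update is $\|J\|$-Lipschitz in the norm $\|u\|=\max_i\sum_j|u_{j\to i}|$. Hence BP converges to a unique fixed point when $\|J\|<1$. We write $\tau_i(x_i|x_o;\theta)$ for the belief in the model conditioned on $x_o$.

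## 3. The Extended Chow Liu Algorithm

The algorithm $\mathrm{ECL}_B$ of HG receives $n$ IID samples and a girth bound $g$, and uses an interaction bound $\zeta$. Let $\bar\mu_i,\bar\mu_{ij}$ be the empirical marginals, with fields $\bar H_i$, couplings $\bar K_{ij}$ and mutual informations $w_{ij}$.

1. Starting from $E=\emptyset$, scan the pairs in decreasing order of $w_{ij}$. Add a pair to $E$ whenever the girth remains at least $g$.
2. For $ij\in E$, let $J_{ij}$ be the point of $[-\zeta,\zeta]$ nearest to $\bar K_{ij}$. Add a multiple of $x_ix_j$ to $\bar\mu_{ij}$ to obtain the distribution $\tilde\mu_{ij}$ with the same singleton marginals and coupling $J_{ij}$.
3. Return the model
$$p(x;\theta)\propto\prod_i\bar\mu_i(x_i)\prod_{ij\in E}\frac{\tilde\mu_{ij}(x_i,x_j)}{\bar\mu_i(x_i)\bar\mu_j(x_j)}.\tag{3.1}$$

Step 1 follows the text of HG; their pseudocode has a strict inequality, which shifts $g$ by one. Step 2 is the rule of their Theorem 5, and plain ECL is the case $\zeta=\infty$. We denote the maximum degree of $E$ by $\Delta$.

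## 4. Model Assumptions

Let the true model $\theta^*=(h^*,J^*)$ have edge set $E^*$, finite girth $g$ and maximum degree $d_{max}$. Fix $0<\epsilon<0.01$ and put
$$l=\Big\lfloor\frac{g-1}2\Big\rfloor,\qquad\eta=\frac1{1+e^{2h_{max}+2}},\qquad\lambda=\epsilon^{2/l}\eta^2.$$
The assumptions $A_\epsilon$ of HG are:

- **A1:** $\|h^*\|\le h_{max}\le\frac12\ln(\epsilon^{-1/2}-1)-1$.
- **A2:** $|J^*_{ij}|\le\tanh^{-1}\big(\lambda/(2d_{max})\big)$.
- **A3:** $I_{\theta^*}(X_i;X_j)\ge13\epsilon$ for all $ij\in E^*$.

In defining $\mathrm{ECL}_B$ (their Section 6), HG require two things of $\zeta$. It must enforce A2 on the returned model, and the true parameters must obey it:

- **B1:** $\zeta\le\tanh^{-1}\big(\lambda/(2\Delta)\big)$.
- **B2:** $|J^*_{ij}|\le\zeta$ for all $ij$.

We keep this specification. Our estimates hold on a single event for all such $\zeta$, so $\zeta$ may depend on the data. B1 is used only at the very end, and Section 7 describes what holds without it.

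From A1, A2 and the inequality $\tanh^{-1}t\le2t$ on $[0,\frac12]$ we get
$$\sqrt\epsilon\le\eta<0.12,\qquad\|J^*\|\le\lambda\le\eta^2<\tfrac1{70},\qquad\sum_{r>l}\lambda^r\le2\lambda^{l+1}\le\epsilon^2.\tag{4.1}$$
Under any conditioning on other variables, the true field of $x_i$ has magnitude at most $h_{max}+\lambda$. So each value of $x_i$ has conditional probability at least $\eta$.

The analysis rests on two lemmas. The first says that parameters and beliefs control each other.

**Lemma 1.** *Let $Y,Y'$ be the belief fields at BP fixed points of models $(h,J)$ and $(h',J')$, where $\|J\|\le\lambda$. Let $s$ be the smaller and $S$ the larger of $\|h-h'\|$ and $\|Y-Y'\|$. Then*
$$S\le\frac{s+\|J-J'\|}{1-\lambda}.$$

**Proof:** Put $m=\|u-u'\|$, so that $S\le s+m$. The two expressions
$$y_{j\to i}=h_j+\sum_{k\ne i}u_{k\to j}=Y_j-u_{i\to j}$$
show that $|y_{j\to i}-y'_{j\to i}|\le s+m$. By Eq. 2.2, $m\le\|J-J'\|+\lambda(s+m)$. Hence $(1-\lambda)(s+m)\le s+\|J-J'\|$. ∎

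The second lemma expresses correlation decay. Paths are self-avoiding, and the *weight* of a path is the product of $|J_e|$ over its edges.

**Lemma 2.** *Consider a model with arbitrary $h$, with $\|J\|\le\lambda$ and with girth at least $g$. Let $H_i$ and $K_{ik}$ be the fields and couplings of its exact marginals, and let $Y_i$ be its BP fields. Then:*

*(a) $|H_i-Y_i|\le\epsilon^2$.*

*(b) $|K_{ik}-J_{ik}|$ is at most the total weight of the paths from $i$ to $k$ with at least two edges.*

**Proof:** Fixing $x_i=\pm1$ leaves a model on the other vertices, in which $h_j$ is shifted by $\pm J_{ij}$ at each neighbor $j$ of $i$. If $Z_\pm$ are the two partition functions, then $H_i=h_i+\frac12\ln(Z_+/Z_-)$.

Pass from $Z_-$ to $Z_+$ by reversing the shifts one at a time, in a fixed order. When it is the turn of $j$, let $H'_j$ be its exact field in the current model with its own shift omitted. Reversing that shift multiplies the partition function by $\cosh(H'_j+J_{ij})/\cosh(H'_j-J_{ij})$. Therefore
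$$H_i=h_i+\sum_jf_{J_{ij}}(H'_j).\tag{4.2}$$

(a) Expand each $H'_j$ in the same way, and continue to depth $l$. The expansion follows paths $i=v_0,\dots,v_r$ with $r\le l$. Since $l+1<g$, the only earlier vertex of such a path adjacent to $v_r$ is $v_{r-1}$. So $h_{v_r}$ has not been shifted, and all other neighbors of $v_r$ are still present. The recursion at $v_r$ is thus the BP equation for $y_{v_r\to v_{r-1}}$.

At depth $l$, the exact and BP values both lie within $\lambda$ of $h_{v_l}$. By Eq. 2.2, each level multiplies the largest difference by at most $\lambda$. Hence $|H_i-Y_i|\le2\lambda^{l+1}\le\epsilon^2$.

(b) Apply Eq. 4.2 conditionally on $x_k=1$ and on $x_k=-1$, and subtract. The left sides differ by $2K_{ik}$, and the first terms on the right differ by $2J_{ik}$. For $j\ne k$, the two values of $H'_j$ come from conditioning one model, with $i$ deleted, on $x_k=\pm1$. They differ by $2K'_{jk}$, where $K'_{jk}$ is the coupling of the marginal of $(x_j,x_k)$ in that model. By Eq. 2.2,
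$$|K_{ik}-J_{ik}|\le\sum_{j\ne i,k}|J_{ij}|\,|K'_{jk}|.$$
By induction on the number of vertices, $|K'_{jk}|$ is at most the total weight of all paths from $j$ to $k$ that avoid $i$. This proves (b). ∎

## 5. Theoretical Analysis

We now show that the learned graph contains the true one and that the learned parameters are accurate. Throughout this section, assume $A_\epsilon$ and
$$n\ge\frac{4\ln(4p^2/\delta)}{\epsilon^3},\qquad\text{so that}\qquad\gamma:=\frac2\eta\sqrt{\frac{\ln(4p^2/\delta)}n}\le\epsilon.\tag{5.1}$$

The Chernoff bound states that the empirical frequency $\bar q$ of an event of probability $q$ satisfies $\mathbb P[|\bar q-q|>tq]\le2e^{-nqt^2/3}$ for $0<t<1$. The true pairwise marginals have fewer than $2p^2$ entries, each at least $\eta^2$. Take $t=0.9\gamma$ and apply a union bound. With probability greater than $1-\delta$, every entry is estimated within a factor $e^{\pm\gamma}$.

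We work on this event from now on. All conditional probabilities of each $\bar\mu_{ij}$ are then at least $\eta/2$, so Eq. 2.4 applies. Moreover, the fields $H_i^*$ and couplings $K_{ij}^*$ of the true marginals satisfy
$$|\bar H_i-H^*_i|\le\gamma,\qquad|\bar K_{ij}-K^*_{ij}|\le\gamma.\tag{5.2}$$

Call a path in $E^*$ *short* if it has at most $l$ edges. Since $2l<g$, two vertices are joined by at most one short path. The paths with $r$ edges that start at a given vertex have total weight at most $\lambda^r$. By Eq. 4.1, all the paths from that vertex that are not short have total weight at most $\epsilon^2$.

### 5.1. Structure Estimation

**Theorem 1.** *On the above event, $E^*\subseteq E$.*

**Proof:** Let $e\in E^*$. Lemma 2(b) gives $|K^*_e-J^*_e|\le\epsilon^2$, while A3 and Eq. 2.4 give $|K^*_e|\ge\sqrt{26\epsilon}$. Hence
$$|J^*_e|\ge5\sqrt\epsilon,\qquad\text{and so}\qquad\gamma+\epsilon^2\le2\epsilon\le0.4\,\eta|J^*_e|.\tag{5.3}$$
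It follows that $\sqrt{2w_e}\ge\eta|\bar K_e|\ge0.9\,\eta|J^*_e|$.

Now let $ik\notin E^*$. If a short path joins $i$ and $k$, let $e$ be any of its edges; the path has weight at most $\lambda|J_e^*|$. Otherwise, let $e$ be any edge of $E^*$. In both cases, Lemma 2(b) gives
$$\sqrt{2w_{ik}}\le|\bar K_{ik}|\le\lambda|J^*_e|+\epsilon^2+\gamma\le0.6\,\eta|J^*_e|.$$
So $e$ is scanned before $ik$.

No true edge can be rejected until some pair $ik\notin E^*$ has been accepted. Consider the first such pair, if there is one. If it had a short path, that path would already be present, and $ik$ would close a cycle of length at most $l+1<g$. So it has none, and all of $E^*$ was scanned and accepted before it. ∎

### 5.2. Parameter Estimation

**Theorem 2.** *Assume B2 and put $\rho=\Delta\gamma+\epsilon^2$. On the above event,*
$$\|J-J^*\|\le\rho,\qquad\|h-h^*\|\le\frac{2\rho}{1-\lambda}.$$

**Proof:** The graph $E$ contains $E^*$ and has girth at least $g$. So if $ij\in E$, no short path with two or more edges joins $i$ and $j$. By Lemma 2(b), for each $i$,
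$$\sum_{j:\,ij\in E}|K^*_{ij}-J^*_{ij}|\le\epsilon^2.$$
Replacing $K^*_{ij}$ by $\bar K_{ij}$ adds at most $\Delta\gamma$ to this sum. By B2, clipping to $[-\zeta,\zeta]$ does not increase any term. Both $J$ and $J^*$ vanish off $E$, so the first bound follows.

For the second, define numbers $y_{i\to j}$ on the edges of $E$ by
$$\tilde\mu_{ij}\propto\exp(J_{ij}x_ix_j+y_{i\to j}x_i+y_{j\to i}x_j),$$
and set $u_{j\to i}=f_{J_{ij}}(y_{j\to i})$. Eq. 2.1 gives $\bar H_i=y_{i\to j}+u_{j\to i}$. The coefficient of $x_i$ in the logarithm of Eq. 3.1 is therefore
$$h_i=\bar H_i+\sum_{j:\,ij\in E}(y_{i\to j}-\bar H_i)=\bar H_i-\sum_ju_{j\to i}.$$
These identities say that $u$ is a BP fixed point of the learned model, with belief fields $\bar H$. By Eq. 5.2 and Lemma 2(a), these fields are within $\gamma+\epsilon^2\le\rho$ of the BP fields of the true model. Lemma 1 completes the proof. ∎

## 6. Accuracy on Probabilistic Queries

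We can now prove the main result. Its last assertion is Theorem 6 of HG, with their constant $C_1$ equal to 12.

**Theorem 3.** *Let $\theta$ be learned by $\mathrm{ECL}_B$ from $n\ge4\epsilon^{-3}\ln(4p^2/\delta)$ IID samples of a model satisfying $A_\epsilon$. With probability greater than $1-\delta$, the following holds for every set $o$, every assignment $x_o$ and every $i\notin o$: BP converges, and*
$$D_{KL}\big[p(x_i|x_o;\theta^*)\,\big|\,\tau_i(x_i|x_o;\theta)\big]\le\epsilon.\tag{6.1}$$
*In particular, let $0<\alpha\le1$ and $0<\delta\le\frac12$. If $\epsilon<1/(|E^*|-p)$, then any*
$$n>N_1=\frac{12\,|E^*|\ln(1/\delta)}{\epsilon^3\alpha^2}$$
*suffices to guarantee, with probability greater than $1-\delta$,*
$$\mathbf E_{p(x_o;\theta^*)}\,D_{KL}\big[p(x_i|x_o;\theta^*)\,\big|\,\tau_i(x_i|x_o;\theta)\big]\le4\epsilon+2\alpha.\tag{6.2}$$

Upper limits on $\alpha$ and $\delta$ are implicit in HG, since otherwise $N_1$ can drop below one sample. Any other fixed limits $\alpha_0<\infty$ and $\delta_0<1$ change only the constant.

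**Proof:** Work on the event of Section 5, and condition both models on $x_o$. By Theorem 2, their interaction matrices now differ by at most $\rho$ in norm, and their vectors $h$ by at most $2\rho/(1-\lambda)+\rho$. By Lemma 1, their belief fields at any BP fixed points differ by at most $4\rho/(1-\lambda)^2\le5\rho$. By Lemma 2(a), the belief field of the conditioned true model is within $\epsilon^2\le\rho$ of its exact field. Eq. 2.3 now gives
$$D_{KL}\big[p(x_i|x_o;\theta^*)\,\big|\,\tau_i(x_i|x_o;\theta)\big]\le\tfrac12(6\rho)^2=18(\Delta\gamma+\epsilon^2)^2.\tag{6.3}$$

Eq. 5.3, B2 and B1 give $5\sqrt\epsilon\le\zeta\le\lambda/\Delta$. Hence $\rho\le\sqrt\epsilon/350+\epsilon^2\le\sqrt\epsilon/250$, which proves Eq. 6.1. BP converges because $\|J\|\le\lambda+\rho<1$.

Finally, $0<\epsilon<1/(|E^*|-p)$ forces $|E^*|\ge p$. For $\delta\le\frac12$ we have
$$\ln(4p^2/\delta)\le(3+2\log_2p)\ln(1/\delta)\le3p\ln(1/\delta).\tag{6.4}$$
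So $n>N_1$ implies Eq. 5.1, and averaging Eq. 6.1 over $x_o$ gives Eq. 6.2. ∎

## 7. Discussion

The query guarantee for high girth models follows from two local lemmas and one concentration bound. We close with two remarks on its scope.

**Other interaction bounds.** Eq. 6.3 does not use B1. It therefore also covers plain ECL, and the variant in which $\zeta$ is computed from the true degree rather than the learned one. BP converges in these cases whenever $\lambda+\rho<1$.

Under the hypotheses for Eq. 6.2, Eq. 6.4 gives $\gamma^2\le\epsilon^2\alpha^2\log_2(2p)/p$. So Eq. 6.2 holds for these variants whenever $\Delta\le\frac1{5\epsilon}\sqrt{p/\log_2(2p)}$, since then $\Delta\gamma\le\alpha/5$. It holds for every $\Delta$ if in addition $n\ge36p^2\epsilon^{-2}\ln(4p^2/\delta)$, since then $\Delta\gamma\le\sqrt\epsilon/3$. We do not prove that $N_1$ samples suffice for these variants at larger $\Delta$. That case is also outside the argument of HG, which applies A2 to the learned model.

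**The joint divergence.** HG derive their query bound from their Theorem 3. That theorem bounds the divergence from the true model to the ECL model by $2\epsilon$ as $n\to\infty$. We have not used this bound, and as stated it can fail, because small errors from extra edges add up over the graph.

To see this, take $\epsilon=10^{-10}$, $h_{max}=0$, and $J^*_e=10^{-4}$ on every edge. Let the graph consist of $m$ disjoint paths with 40 edges each, together with $m+1$ components formed by two 41-cycles sharing a vertex. Then $g=41$, $d_{max}=4$ and $|E^*|-p=1$, and A1 and A2 hold. The singleton marginals are uniform, so Lemma 2(b) and Eq. 2.3 show that each edge has information $D_{KL}[\pi_{K^*_e}|\pi_0]>4\cdot10^{-9}$. Thus A3 holds too.

As $n\to\infty$, ECL accepts all true edges first. The two ends of each path are correlated, so they are scanned before any pair from different components. They close a 41-cycle and are accepted, with a nonzero limiting coupling. The factors on edges between components tend to 1. The limiting model is therefore a product over the true components, and each path contributes the same divergence $c>0$. The total is at least $mc$, which exceeds $2\epsilon$ for large $m$. A local proof avoids this accumulation, because it only sums errors over the edges at one vertex.
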